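# Stretched Exponential Mixing of MCMC Methods for Planar Diffusion Bridges with Singular Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beskos and Stuart estimate the cost of sampling an $n$-mode approximation of a measure on function space from the largest time-step that keeps the acceptance probability away from zero. For bounded changes of measure from a Gaussian, this gives $n^{1/3}$ steps for the preconditioned $\theta$-method with $\theta=0$, and $\mathcal O(1)$ steps with $\theta=\frac12$. We determine how far these conclusions extend to their first application: planar Brownian dynamics with an $r^{-\alpha}$ repulsion, conditioned on its endpoints. We use spectral truncation, and measure mixing of the lazy chain from warm starts to a small fixed accuracy.

The acceptance exponents survive, and so does the $\mathcal O(1)$ bound for the preconditioned gradient-free method with $\theta=\frac12$. For a periodic crystal and $\theta\neq\frac12$, however, at least $\exp(cn^{\alpha/(4\alpha+6)})$ steps are needed. This holds for every time-step, with the identity or the covariance as preconditioner, and with or without the gradient. The exponent is attained, and equals $2/9$ for Lennard-Jones atoms. For one atom moving past a pinned atom, with preconditioned gradient-free proposals, we also find the exact constant in the exponent.

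**Mathematics Subject Classification.** Primary 65C40; Secondary 60J22, 60F10.

**Keywords.** Diffusion bridge, change of measure from Gaussian, MCMC, winding number, mixing time.

## 1. Introduction

Beskos and Stuart [6] compare Metropolis-Hastings methods through a Courant-type restriction on the time-step $\Delta s$. If the chain follows a Langevin equation which equilibrates in unit time, then $1/\Delta s$ steps should suffice. Their non-product theorems assume that the log-density with respect to the reference measure is bounded. The first of their motivating examples, a two-dimensional crystal with an $r^{-12}$ repulsion, violates this assumption.

We show that the violation matters. In the plane, collision-free paths fall into homotopy classes, and a sampler has to jump between them. Short steps rarely make the jump, and for $\theta\ne\frac12$ long steps are rarely accepted. For spectral truncations of the target we compute the balance between these effects. The resulting warm-start mixing time is a stretched exponential in the number of modes.

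Section 2 defines the measures and Section 3 the algorithms. The results, and their relation to earlier work, are in Section 4. Section 5 records what remains open. All proofs are in the Appendix.

## 2. Measures on Path Space

**2.1. Molecular Dynamics.** Fix $\beta,T>0$ and consider
$$dx=-\nabla V(x)\,dt+\sqrt{2/\beta}\,dB,\qquad x(0)=x^-,\quad x(T)=x^+,$$
in $\mathbb R^D$. Let $\pi_0$ be the Brownian bridge obtained when $V=0$, and let $m$ be its mean. As in [6, Section 2.1], the target is
$$\frac{d\pi}{d\pi_0}=\frac{e^{-\Phi}}{Z},\qquad \Phi(x)=\int_0^TW(x(t))\,dt,\qquad W=\frac\beta4|\nabla V|^2-\frac12\Delta V+\text{const}.$$
The following is assumed throughout.

**Condition 1.** *For some $\alpha>0$ the planar pair potential $\phi$ satisfies*
$$\nabla^j\big(\phi(x)-|x|^{-\alpha}\big)=o(|x|^{-\alpha-j})\quad\text{as }x\to0,\qquad j=1,2,3.$$
*The endpoints $x^\pm$ lie outside the collision set $\Sigma$, and one of the following holds.*

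- ***Pinned atom.*** *$D=2$, $\Sigma=\{0\}$, $V=\phi$ is $C^3$ off $\Sigma$, and $W$ is bounded below.*
- ***Crystal.*** *$D=2N$ with $N\ge2$, and $V(x)=\sum_{i<j}\phi(x^i-x^j)$. Here $\phi$ is even, periodic under a planar lattice $\Lambda$, and $C^3$ off $\Lambda$. The set $\Sigma$ consists of the configurations with $x^i-x^j\in\Lambda$ for some $i\neq j$.*

The Lennard-Jones potential and its periodisation are examples with $\alpha=12$. For the crystal, $W$ is bounded below by Lemma 2. We choose the constant so that $W\ge0$, and put $W=\infty$ on $\Sigma$.

**2.2. Topological Structure of the Measure.** A *class* is a homotopy class of paths from $x^-$ to $x^+$ in $\mathbb R^D\setminus\Sigma$. For the pinned atom the classes are labelled by the winding about the origin. For the crystal they record how the atoms braid. In both cases there are infinitely many classes. Each is open in the uniform topology and has positive $\pi$-measure.

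We fix a class $S$ with $\pi(S)\le\frac12$, and an accuracy $0<\varepsilon<\min\{\pi(S),\frac14\}$.

## 3. Metropolis-Hastings Methods

**3.1. Structure of the Target.** The Cameron-Martin space of $\pi_0$ is $H=H_0^1([0,T],\mathbb R^D)$, with norm
$$\|g\|^2=\frac\beta2\int_0^T|g'|^2dt$$
and inner product $\langle\cdot,\cdot\rangle$. Let $P_n$ be the projection onto the span $H_n$ of the first $n$ sine modes, so that $\dim H_n=Dn$. The Karhunen-Loève truncation $\pi_{0,n}$ is the standard Gaussian measure on $m+H_n$. We sample
$$\pi_n=Z_n^{-1}e^{-\Phi}\pi_{0,n}.$$
The $L^2$ covariance $\mathcal C_n$ of $\pi_{0,n}$ has eigenvalues $\lambda_i^2\propto i^{-2}$.

**3.2. Proposals.** Write $x_i\in\mathbb R^D$ for the coefficients of $x-m$ in the $H$-orthonormal sine basis. In these coordinates the $\theta$-method of [6], with fixed $\theta\in[0,1]$ and preconditioner $\mathcal A$, reads
$$y_i-x_i=-h_i\big(\theta y_i+(1-\theta)x_i\big)-\iota\,h_i\,\partial_i\Phi(x)+\sqrt{2h_i}\,\xi_i. \tag{1}$$
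The $\xi_i$ are independent standard Gaussians. We have $h_i=\Delta s$ if $\mathcal A=\mathcal C_n$, and $h_i=\Delta s/\lambda_i^2$ if $\mathcal A=I$. The switch $\iota\in\{0,1\}$ says whether the gradient of $\Phi$ is used. By *random walk* we mean the preconditioned proposal $y_i=x_i+\sqrt{2\Delta s}\,\xi_i$.

A proposal with density $q$ is accepted by the Metropolis-Hastings rule. The stationary flux of accepted moves is the symmetric measure
$$J(dx,dy)=\min\{\pi_n(x)q(x,y),\ \pi_n(y)q(y,x)\}\,dx\,dy.$$
Its total mass is the average acceptance probability. Let $P$ be the lazy chain, which attempts a move with probability $\frac12$.

## 4. Computational Complexity

Following [6], let $\gamma_0\ge 0$ be the least number such that the average acceptance probability stays away from zero whenever $\Delta s=n^{-\gamma}$ with $\gamma\ge\gamma_0$. The cost proposed there is $n^{\gamma_0}$. We compare it with the warm-start mixing time
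$$M_\varepsilon(n)=\min\big\{j:\ \|\nu P^j-\pi_n\|_{TV}\le\varepsilon\ \text{ for all probability measures }\nu\le\pi_n/\varepsilon\big\}.$$

**4.1. Acceptance and the Case $\theta=\frac12$.** We begin with the conclusions that the singularity leaves intact.

**Theorem 1.** *Consider either model, with the random walk or with (1) for $\mathcal A=\mathcal C_n$, $\iota=0$.*

- *$\gamma_0=1$ for the random walk, $\gamma_0=\frac13$ for $\theta\ne\frac12$, and $\gamma_0=0$ for $\theta=\frac12$.*
- *If $\theta=\frac12$ and $\Delta s>0$ is fixed, then $M_\varepsilon(n)=\mathcal O(1)$.*

The exponent $\frac13$ goes back to [16]. Beskos, Roberts and Stuart [4] obtain acceptance and jump-distance limits for unbounded $\Phi$, and diffusion limits are proved in [14]. The crystal also appears as motivation in [4], but the hypotheses there exclude singular $W$. The special role of $\theta=\frac12$ was found in [5]. Dimension-independent spectral gaps, under Lipschitz-type assumptions on $\Phi$, are proved in [11].

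**4.2. A Pinned Atom.** Put
$$\omega=\frac{\alpha}{\alpha+2},\qquad I_\alpha=\alpha\int_0^\infty(1+v^2)^{-(\alpha+1)/2}dv,$$
$$c_*=\beta\min_{l>0}\Big(I_\alpha l^{-\alpha}+\frac{2l^2}{T}\Big)=\frac{2\beta(\alpha+2)}{\alpha T}\Big(\frac{\alpha I_\alpha T}{4}\Big)^{2/(\alpha+2)}. \tag{2}$$
Let $(k,p)=(\frac12,1)$ for the random walk and $(k,p)=(\frac12(\theta-\frac12)^2,3)$ for the $\theta$-method. Define
$$\Theta_n(h)=c_*h^{-\omega}+k\,n\,h^p .$$

**Theorem 2.** *Consider the pinned atom, with the random walk or with (1) for $\mathcal A=\mathcal C_n$, $\iota=0$. Let $n\to\infty$.*

- *If $\Delta s\to0$ and $n\Delta s\to\infty$, then*
$$\log M_\varepsilon(n)=(1+o(1))\,\Theta_n(\Delta s).$$
- *For the random walk, and for $\theta\ne\frac12$,*
$$\inf_{\Delta s>0}\log M_\varepsilon(n)=(1+o(1))\,c_*\Big(1+\frac\omega p\Big)\Big(\frac{pk\,n}{\omega c_*}\Big)^{\omega/(p+\omega)}.$$
*This is attained asymptotically at $\Delta s=(\omega c_*/(pkn))^{1/(p+\omega)}$.*

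The formula combines three logarithmic costs. Passing the pinned atom in a straight line at distance $\ell$ costs $\beta I_\alpha\ell^{-\alpha}$. Proposing the displacement $2\ell$ to the other side costs $2\beta\ell^2/(T\Delta s)$. Having the proposal accepted costs $kn\Delta s^p$.

For $\alpha=12$, Theorems 1 and 2 give the following orders.

| Proposal | $n^{\gamma_0}$ | Best $\Delta s$ | $\log M_\varepsilon(n)$ at that step |
|---|---|---|---|
| Random walk | $n$ | $n^{-7/13}$ | $n^{6/13}$ |
| $\theta\neq\frac12$ | $n^{1/3}$ | $n^{-7/27}$ | $n^{2/9}$ |
| $\theta=\frac12$ | $1$ | $1$ | bounded |

For $\theta\ne\frac12$, the usual choice $\Delta s=n^{-1/3}$ gives $\log M_\varepsilon(n)\sim c_*n^{2/7}$. It therefore loses a superpolynomial factor against the best step. At the best step, Lemma 3 shows that the average acceptance probability is at most $M_\varepsilon(n)^{-2/9+o(1)}$.

**4.3. The Crystal.** The same exponent governs any fixed number of atoms. It cannot be lowered by using the gradient or by removing the preconditioner.

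**Theorem 3.** *Consider the crystal and fix $\theta\neq\frac12$. There are $c,C>0$ such that the following hold for large $n$.*

- *For every $\Delta s>0$, $\mathcal A\in\{I,\mathcal C_n\}$ and $\iota\in\{0,1\}$,*
$$M_\varepsilon(n)\ge\exp\big(c\,n^{\alpha/(4\alpha+6)}\big).$$
- *For $\mathcal A=\mathcal C_n$, $\iota=0$ and $\Delta s=n^{-(\alpha+2)/(4\alpha+6)}$,*
$$M_\varepsilon(n)\le\exp\big(C\,n^{\alpha/(4\alpha+6)}\big).$$

The case $\theta=0$, $\iota=1$ is the Metropolis-adjusted Langevin algorithm. Theorem 3 does not contradict the theorems of [6]. It shows that their interpretation as running times fails in the crystal, although the preconditioned acceptance exponents remain correct.

Known lower bounds for optimally tuned Langevin proposals on log-concave targets are polynomial [8, 18]. Rough product densities change the polynomial scaling exponent [17]. The exponential bounds of [3] concern cold starts and posteriors with a growing amount of data. Here the measure, temperature and time horizon are fixed, the start is warm, and only the discretisation is refined.

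The closest mechanism is the topological freezing known in lattice field theory. Bonati and D'Elia [7] study it numerically for a particle on a circle, and observe that large steps help despite lower acceptance. Cosco and Shapira [9] prove metastability of the winding number for an XY chain. In those models the path changes class by tearing between lattice sites. In ours it jumps across the singularity, so the barrier depends on the time-step.

## 5. Conclusions

For spectral truncations of planar bridges with singular repulsion, we have shown the following.

- **Complexity.** Acceptance exponents can underestimate the mixing time by a stretched exponential factor.
- **Implicitness.** Among the preconditioned gradient-free $\theta$-methods, only $\theta=\frac12$ can mix in polynomial time.
- **Tuning.** For the other members of that family, the best time-step for the pinned atom has vanishing acceptance probability.

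Two questions are left open.

- **Constants.** For the crystal we have the exponent but not its coefficient. Clusters of atoms may cross more cheaply than a pair.
- **Other schemes.** We have not treated quadrature for $\Phi$, or preconditioners that take long steps in a few low modes.

## Appendix. Proof of Theorems

Constants $c,C>0$ do not depend on $n$ or $\Delta s$, and $n$ is large. Let $d(x)$ be the Euclidean distance from $x\in\mathbb R^D$ to $\Sigma$. Cauchy-Schwarz, applied to the sine series, gives
$$|g|_\infty\le C\|g\|,\qquad |g-P_ng|_\infty\le Cn^{-1/2}\|g\|. \tag{3}$$
For $0<r\le1$ put $w_r(t)=r+|t-T/2|^{1/(\alpha+2)}$.

**Lemma 1.** *(i) Let $\xi$ be a centred Gaussian vector in $H_n$ with covariance at most the identity. For $v,\delta>0$ and $0<t\le T$,*
$$\mathbb P(|\xi|_\infty>v)\le Ce^{-cv^2},\qquad \mathbb P\Big(\sup_{|t'-t''|\le t}|\xi(t')-\xi(t'')|>v\Big)\le \frac Ct e^{-cv^2/t},$$
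$$\mathbb P(|\xi|\le\delta w_r\text{ on }[0,T])\ge c_\delta\, r^D.$$

*(ii) $Z_n\to Z>0$, $\pi_n\to\pi$ weakly in the uniform topology, and $\pi_n(S)\to\pi(S)$. If $\xi$ is standard Gaussian in $H_n$ and $s_n\to1$, then $\Phi(m+s_n\xi)$ is tight as $n\to\infty$.*

*Proof.* (i) Adding an independent Gaussian to $\xi$ produces the centred bridge. By Anderson's inequality [2], this can only decrease the probability of a closed symmetric convex set. So it suffices to treat the bridge, for which the first two bounds follow from the reflection principle.

For the third, write the bridge as its value at $T/2$ times a tent function, plus an independent process vanishing at $T/2$. The first part is bounded by $\delta r$ with probability at least $c_\delta r^D$. Since $1/(\alpha+2)<1/2$, the second is a centred Gaussian element of the separable Banach space of continuous functions that are $o(|t-T/2|^{1/(\alpha+2)})$, with the weighted supremum norm. It therefore charges every ball about zero.

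(ii) The Karhunen-Loève series converges uniformly almost surely [13]. The bridge almost surely avoids $\Sigma$, because points are polar in the plane. At such paths $\Phi$ is finite and continuous, and the class is locally constant. Since $e^{-\Phi}\le1$, dominated convergence applies. □

**Lemma 2.** *For small $d$ we have $c\,d^{-2\alpha-2}\le W\le C\,d^{-2\alpha-2}$. For the pinned atom, $W(x)\sim\frac{\beta\alpha^2}{4}|x|^{-2\alpha-2}$ as $x\to0$. For the crystal, $|\nabla W|\le C(1+W)/d$ off $\Sigma$.*

*Proof.* The pinned atom is immediate. For the crystal, $|\nabla^jV|\le Cd^{-\alpha-j}$ for $j=1,2,3$. All claims then follow from the bound $|\nabla V|\ge cd^{-\alpha-1}$ for small $d$, which we prove by a half-plane argument (compare [12]).

Join two atoms if their distance modulo $\Lambda$ is below a small fixed constant. Let $Q$ be the component containing a closest pair $i,j$. After lattice translations, distances within $Q$ are Euclidean. Let $e$ be the unit vector along $x^i-x^j$, and put $Q_+=\{l\in Q:x^l\cdot e\ge x^i\cdot e\}$.

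In the sum $-\sum_{l\in Q_+}e\cdot\nabla_{x^l}V$, interactions within $Q_+$ cancel, and those with atoms outside $Q$ are bounded. The leading terms of the remaining interactions are nonnegative, and that of the pair $i,j$ is at least $cd^{-\alpha-1}$. Their errors total $o(d^{-\alpha-1})$. □

The next lemma makes the flux explicit. For the random walk put $(\rho,a,b)=(1,1,1+2/h)$. For the $\theta$-method put
$$\rho=(\tfrac12-\theta)h,\qquad a=1+\frac h2,\qquad b=1+\frac{2(1-\rho)^2}{h}.$$
Describe a pair $(x,y)$ by $u=\frac12(x+y)-m$ and $z=\frac12(y-x)$. Let $\mu$ be the law under which $u\sim\mathcal N(0,I/a)$ and $z\sim\mathcal N(0,I/b)$ are independent in $H_n$.

**Lemma 3.** *For the proposals of Theorem 1, with $h=\Delta s$,*
$$\pi_{0,n}(dx)\,q(x,dy)=\Gamma e^{\rho\langle u,z\rangle}\mu,\qquad \Gamma=\Big(1-\frac{\rho^2}{ab}\Big)^{Dn/2}. \tag{4}$$
*Consequently*
$$\Gamma\,e^{-|\rho\langle u,z\rangle|-\max\{\Phi(x),\Phi(y)\}}\mu\ \le\ Z_nJ\ \le\ \Gamma\,e^{-(\Phi(x)+\Phi(y))/2}\mu. \tag{5}$$

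*Proof.* We have $\sqrt{2h}\,\xi=2z$ for the random walk, and $\sqrt{2h}\,\xi=hu+2(1-\rho)z$ for (1). In both cases
$$\|u-z\|^2+\|\xi\|^2=a\|u\|^2+b\|z\|^2-2\rho\langle u,z\rangle.$$
Normalisation gives (4). Exchanging $x$ and $y$ changes the sign of $z$. This gives (5), since a minimum is at most the geometric mean. □

Direct calculation gives
$$s^2:=\frac1a+\frac1b=1+\frac{2\rho-\rho^2}{ab}.$$
As $h\to0$ we have $a\to1$, $bh\to2$, and
$$-\log\Gamma=(1+o(1))\,Dn\rho^2h/4,\qquad s^2-1=\mathcal O(|\rho|h). \tag{6}$$
For $D=2$, $Dn\rho^2h/4=knh^p$. For the random walk and for $\theta\neq\frac12$, the ratio $\rho^2/(ab)$ is positive, continuous, and tends to $1$ as $h\to\infty$. In these cases $\Gamma\le e^{-cn}$ on any range $h\ge h_0>0$.

Part (ii) of the following lemma is a version of the method of canonical paths [10].

**Lemma 4.** *(i) $M_\varepsilon(n)\ge c/J(S\times S^c)$.*

*(ii) There is $c_0=c_0(\varepsilon)>0$ with the following property. Suppose that, for all sets $S_0,S_1$ of $\pi_n$-measure at least $c_0$, there are random states $X_0,\dots,X_L$ and an event $E$ such that*

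- *$L\le B_0$ and $\mathbb P(E)\ge1/B_0$;*
- *$X_0\in S_0$ and $X_L\in S_1$ on $E$;*
- *$\mathbb P(E,\ (X_j,X_{j+1})\in\cdot\,)\le B_1J$ for each $j$.*

*Then $M_\varepsilon(n)\le1+CB_0^3B_1$.*

*Proof.* (i) The law $\pi_n(\cdot\mid S)$ is an admissible start. After $j$ steps it gives $S^c$ mass at most $jJ(S\times S^c)/\pi_n(S)$, whereas $\pi_n(S^c)\ge\frac12-o(1)$.

(ii) The density $F$ of the chain with respect to $\pi_n$ stays in $[0,1/\varepsilon]$. Suppose $\operatorname{Var}_{\pi_n}F\ge\varepsilon^2$. Then two independent values of $F$ differ by more than $\varepsilon$ with probability at least $\varepsilon^4$. Cut $[0,1/\varepsilon]$ into intervals of length $\varepsilon/3$. This yields sets $S_0,S_1$, of measure at least $c_0(\varepsilon)$, between which $F$ differs by at least $\varepsilon/3$. Hence
$$\frac{\varepsilon^2}{9B_0}\le L\sum_j\mathbb E\big[(F(X_{j+1})-F(X_j))^2;E\big]\le B_0^2B_1\int(F(y)-F(x))^2dJ.$$
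The operator $P$ is self-adjoint with spectrum in $[0,1]$. So one step lowers the variance by at least $\frac14\int(F(y)-F(x))^2dJ$. The variance starts at most $1/\varepsilon$, and the total variation distance is below $\varepsilon$ once the variance is below $\varepsilon^2$. □

We build the $X_j$ from the Gaussian rotation of Maurey and Pisier [15]. Let $\xi^0,\dots,\xi^3$ be independent standard Gaussians in $H_n$. For a unit vector $\mathbf v\in\mathbb R^4$ put $\xi(\mathbf v)=s\sum_l\mathbf v^l\xi^l$. Define $\vartheta\in(0,\pi)$ by $s^2\cos\vartheta=1/a-1/b$. Comparing covariances shows that
$$(m+\xi(\mathbf v),\,m+\xi(\mathbf v'))\sim\mu\quad\text{whenever }\mathbf v,\mathbf v'\text{ make the angle }\vartheta. \tag{7}$$
On a two-sphere, two steps of angle exactly $\vartheta$ can join any two points at distance at most $2\min\{\vartheta,\pi-\vartheta\}$. So two of the basis vectors $\mathbf e_0,\dots,\mathbf e_3$ can be joined by such steps, within the span of themselves and any third. The number of steps is bounded for fixed $h$. It is $\mathcal O(h^{-1/2})$ as $h\to0$, because $\vartheta\sim\sqrt{2h}$.

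### Proof of Theorem 1

- *Acceptance.*

By (5), the mass of $J$ is at most $\Gamma/Z_n$. This tends to zero when $\gamma$ is below the stated value.

Otherwise $n\rho^2h$ is bounded. Then $\Gamma$ is bounded below, $s\to1$, and $\mathbb E_\mu(\rho\langle u,z\rangle)^2=Dn\rho^2/(ab)$ is bounded. By Lemma 1(ii), $\Phi(x)$ and $\Phi(y)$ are tight under $\mu$. The left side of (5) therefore has mass bounded below.

- *$\theta=\frac12$, $h$ fixed.*

Now $\rho=0$ and $s=\Gamma=1$. Take $X_j=m+\xi(\mathbf v_j)$, where $\mathbf v_j$ goes from $\mathbf e_0$ to $\mathbf e_1$ in boundedly many steps of angle $\vartheta$. The endpoints are independent with law $\pi_{0,n}\ge Z_n\pi_n$. They lie in $S_0$ and $S_1$ with probability at least $(c_0Z_n)^2$.

By tightness, imposing $\max_j\Phi(X_j)\le C$ removes at most half of this probability when $C$ is large. By (5) and (7), Lemma 4(ii) applies with bounded $B_0,B_1$. □

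In the next lemma and in the proof of Theorem 2 we write
$$h=\Delta s,\qquad r=h^{1/(\alpha+2)},\qquad K=h^{-\omega}=r^{-\alpha}=r^2/h.$$

**Lemma 5.** *Fix $\eta>0$ and collision-free paths $f,f'\in m+H$. For small $h$ there are $g_0=f,\dots,g_L=f'$ in $m+H$ with*
$$L\le h^{-C},\qquad |g_j|_\infty\le C,\qquad d(g_j(t))\ge c\,w_r(t).$$
*For the pinned atom they satisfy*
$$\frac12\Big\|\frac{g_j+g_{j+1}}2-m\Big\|^2+\frac{\|g_{j+1}-g_j\|^2}{4h}+\max\{\Phi(g_j),\Phi(g_{j+1})\}\le(c_*+\eta)K. \tag{8}$$
*For the crystal, (8) holds with right side $CK$. The constants may depend on $\eta,f,f'$.*

*Proof.* If $f,f'$ are in the same class, approximate a homotopy between them by a fixed collision-free polygonal line in $m+H$. Cut it into steps of norm at most $h$. The left side of (8) is then $\mathcal O(1)$.

For the pinned atom it remains to connect one pair of paths for each two adjacent classes. Let $t_0=T/2$ and $I_0=[t_0-t_1,t_0+t_1]$, with $t_1$ small and fixed. Let $\psi$ equal $1$ on $I_0$ and decrease linearly to zero at $0$ and $T$. Let $e,e^\perp$ be orthonormal.

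Choose a Lipschitz path $\chi$ from $x^-$ to $x^+$ that equals $(t-t_0)e$ on $I_0$ and vanishes only at $t_0$. For a small fixed $y_0>0$, the paths $f_\pm=\chi\pm y_0\psi e^\perp$ lie in adjacent classes. Adding loops to $\chi$ produces every adjacent pair.

Let $\ell=l_*r$, where $l_*$ is the minimiser in (2). Solve
$$X'=\alpha(\ell^2+X^2)^{-(\alpha+1)/2},\qquad X(0)=0.$$
Separation of variables gives
$$(\alpha|t|)^{1/(\alpha+2)}-\ell\le|X(t)|\le(\alpha(\alpha+2)|t|)^{1/(\alpha+2)},\qquad\int_{\mathbb R}X'^2dt=2I_\alpha\ell^{-\alpha}. \tag{9}$$
Let $\tilde\chi$ equal $X(t-t_0)e$ for $|t-t_0|\le t_1/2$, equal $\chi$ outside $I_0$, and be affine in between. Take the route
$$f_+\to\tilde\chi+y_0\psi e^\perp\to\tilde\chi+\ell\psi e^\perp\ \Rightarrow\ \tilde\chi-\ell\psi e^\perp\to\tilde\chi-y_0\psi e^\perp\to f_-.$$
The double arrow is a single step. The other arrows are segments of length $\mathcal O(K^{1/2})$, cut into steps of norm at most $h$. The pointwise bounds follow from (9).

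By (9) and convexity, every path $g$ on the route, and also $g=\tilde\chi$, satisfies
$$\tfrac12\|g-m\|^2\le\tfrac\beta2I_\alpha\ell^{-\alpha}+C.$$
On the first and last segments $\Phi\le C$. On the two middle segments $|g|^2\ge\ell^2+X(t-t_0)^2$ for $|t-t_0|\le t_1/2$, and $|g|\ge c$ at other times. By Lemma 2, for any $\eta'>0$,
$$\Phi(g)\le(1+\eta')\frac\beta4\int_{\mathbb R}X'^2dt+C=(1+\eta')\frac\beta2I_\alpha\ell^{-\alpha}+C.$$
The jump contributes
$$\frac{\|2\ell\psi e^\perp\|^2}{4h}=\frac{\beta l_*^2K}{T/2-t_1}.$$
Adding these terms gives (8) when $\eta'$ and $t_1$ are small.

For the crystal, $\Sigma$ is a locally finite union of affine subspaces of codimension two. By general position, the fundamental group of its complement is generated by loops that go out to one subspace, circle it at a point lying on no other, and return. Any two classes are therefore linked by finitely many pairs $f_\pm$ as above. Now $\chi$ passes through such a point at time $t_0$, and $e,e^\perp$ span the normal plane there. Near that point $d$ is the length of the normal component. The same route works, with $W\le Cd^{-2\alpha-2}$ in place of the exact asymptotics. □

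### Proof of Theorem 2

- *Lower bound.*

Put $\Psi=\frac12(\Phi(x)+\Phi(y))$. We show that for each $\eta>0$ there is $h_0$ such that, for $h\le h_0$ and all $n$,
$$\mathbb E_\mu\big[e^{-\Psi};\ x,y\text{ in different classes}\big]\le e^{-(c_*-\eta)K}. \tag{10}$$
This is a tunnelling estimate in the spirit of Agmon [1], with two nearby singularities. We choose, in order, a large $R$, a small $\delta$, large integers $\kappa$ and $1/\varsigma$, and a small $h_0$.

*Step 1: regularity.* Let $U=m+u$, so that $x=U-z$ and $y=U+z$. Consider the conditions
$$\begin{gathered}|z|_\infty\le Rr,\qquad |U(t)-U(t')|\le\delta r\ \text{ for }|t-t'|\le\varsigma h,\\ |z(t)-z(t')|\le\delta r\ \text{ for }|t-t'|\le\kappa h,\qquad\Psi\le c_*K.\end{gathered} \tag{11}$$
By Lemma 1, one of the first three fails with probability at most
$$Ce^{-cR^2K}+C(\varsigma h)^{-1}e^{-c\delta^2K/\varsigma}+Ch^{-1}e^{-c\delta^2K/(\kappa h)}\le e^{-c_*K}.$$
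Failure of the fourth contributes at most $e^{-c_*K}$ to (10). We now assume (11).

*Step 2: the crossing.* If $x,y$ are in different classes, the linear homotopy between them meets the origin. So $U(t_*)$ lies on the segment $[-z(t_*),z(t_*)]$ for some $t_*$. Choose a grid point $t_j=j\varsigma h\in[0,T]$ within $\varsigma h$ of $t_*$, and put $I_j=[t_j-\kappa h,t_j+\kappa h]$.

By (11), $U,x,y=\mathcal O(r)$ on $I_j\cap[0,T]$. Since $x^\pm\ne0$, it follows that $I_j\subset(0,T)$. The asymptotics of Lemma 2 apply throughout $I_j$.

Let $\bar U$ be the piecewise linear interpolant of $U$ on the grid. Put $\zeta=z(t_j)$ and $\ell=|\zeta|\le Rr$. On $I_j$,
$$|x|\le|\bar U-\zeta|+2\delta r,\qquad|y|\le|\bar U+\zeta|+2\delta r.$$
Moreover $\bar U(t_j)$ is within $2\delta r$ of the segment $[-\zeta,\zeta]$.

Each half of $I_j$ contains a time at which $|\bar U|>r/\delta$. Otherwise $|x|,|y|\le2r/\delta$ on that half, and $\Psi\ge c\kappa\delta^{2\alpha+2}K>c_*K$ for large $\kappa$.

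*Step 3: the action.* Define
$$r_\pm=(|\bar U\pm\zeta|^2+4\delta r^2)^{1/2},\qquad\sigma=\tfrac12(r_++r_-),\qquad v=(\sigma^2-\ell^2)^{1/2}>0.$$
Then $|x|^2\le(1+\delta)r_-^2$ and $|y|^2\le(1+\delta)r_+^2$. Two applications of the arithmetic-geometric mean inequality give
$$\frac\beta4|\bar U'|^2+\frac{W(x)+W(y)}2\ge(1-C\delta)\frac{\beta\alpha}2(r_+r_-)^{-(\alpha+1)/2}|\bar U'|. \tag{12}$$
The numbers $r_\pm$ are the distances in $\mathbb R^3$ from $(\bar U,2\sqrt\delta\,r)$ to $(\mp\zeta,0)$. By the law of cosines, the gradient of $\sigma$ in $\mathbb R^3$ has squared length $v^2/(r_+r_-)$. Hence $|v'|\le\sigma|\bar U'|(r_+r_-)^{-1/2}$. Since $r_+r_-\le\sigma^2$,
$$(r_+r_-)^{-(\alpha+1)/2}|\bar U'|\ge(\ell^2+v^2)^{-(\alpha+1)/2}|v'|. \tag{13}$$
At $t_j$ we have $\sigma\le\ell+4\sqrt\delta\,r$, so $v\le C_R\delta^{1/4}r$. Somewhere on each side of $t_j$ we have $\sigma\ge|\bar U|>r/\delta$, so $v\ge r/(2\delta)$.

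Put
$$Q_j=\frac\beta4\int_{I_j}|\bar U'|^2dt,\qquad Q_j'=\frac{2\beta|z(t_j)|^2}{Th}.$$
Integrating (12) and (13) over both halves of $I_j$ gives
$$\frac{\Psi+Q_j+Q_j'}{K}\ge\beta\min_{0\le l\le R}\Big\{(1-C\delta)\,\alpha\int_{C_R\delta^{1/4}}^{1/(2\delta)}(l^2+v^2)^{-(\alpha+1)/2}dv+\frac{2l^2}T\Big\}.$$
As $\delta\downarrow0$, these continuous functions of $l$ increase to $I_\alpha l^{-\alpha}+2l^2/T$. Their minima over $[0,R]$ therefore converge to its minimum. So the right side is at least $c_*-\eta/2$ for small $\delta$.

*Step 4: summation.* For fixed $j$, $2Q_j$ is the squared norm of a Gaussian vector of fixed dimension $4\kappa/\varsigma$. Its mean is $\mathcal O(\sqrt h)$. Its covariance is at most the identity, because interpolation decreases the Dirichlet energy.

Each component of $z(t_j)$ has variance at most $T/(2\beta b)=(1+o(1))Th/(4\beta)$. By independence, $\mathbb E_\mu e^{(1-\delta)(Q_j+Q_j')}\le C$.

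On the event treated in Steps 2 and 3,
$$e^{-\Psi}\le e^{-(1-\delta)(c_*-\eta/2)K}\,e^{(1-\delta)(Q_j+Q_j')}.$$
Summing over the $\mathcal O(1/h)$ grid points proves (10).

Combining (5), (6), (10) and Lemma 4(i), for every $\eta>0$ there is $h_0$ such that
$$\log M_\varepsilon(n)\ge(1-\eta)\Theta_n(h)-C\qquad\text{for all }h\le h_0. \tag{14}$$

- *Upper bound.*

Let $h\to0$ and $nh\to\infty$, and write $\Theta=\Theta_n(h)$. Fix $\eta>0$. We verify the hypotheses of Lemma 4(ii). The argument covers both models.

*Step 1: endpoints.* To each collision-free $f\in m+H$ attach the open uniform ball of radius $R_f=\frac1{10}\min_td(f(t))$. These balls cover the collision-free paths. Finitely many of them have a union of $\pi$-measure above $1-c_0/2$, and hence of $\pi_n$-measure above $1-c_0/2$.

So there are $f,f'$, from a fixed finite list, whose balls meet $S_0,S_1$ in sets $S_0',S_1'$ of $\pi_{0,n}$-measure at least $c$.

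*Step 2: the sequence.* Write $g^n=m+P_n(g-m)$, and set $X_j=g_j^n+\xi(\mathbf v_j)$. Consecutive vectors $\mathbf v_j$ make the angle $\vartheta$. There are three stages.

1. The centre $g_j$ stays at $f$, while $\mathbf v_j$ goes from $\mathbf e_0$ to $\mathbf e_1$ in $\operatorname{span}(\mathbf e_0,\mathbf e_1,\mathbf e_2)$.
2. The centre follows Lemma 5, while $\mathbf v_j$ alternates between $\mathbf e_1$ and $\mathbf e_1\cos\vartheta+\mathbf e_2\sin\vartheta$. We repeat a centre if necessary, so as to finish at $\mathbf e_1$.
3. The centre stays at $f'$, while $\mathbf v_j$ goes from $\mathbf e_1$ to $\mathbf e_3$ in $\operatorname{span}(\mathbf e_1,\mathbf e_2,\mathbf e_3)$.

The total length satisfies $L\le h^{-C}=e^{o(\Theta)}$.

Let $E_0$ be the intersection of the four independent events
$$X_0\in S_0',\qquad X_L\in S_1',\qquad|s\xi^1|\le\delta w_r,\qquad|s\xi^2|\le\delta w_r,$$
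where $\delta$ is small and fixed. The state $X_0$ is Gaussian with mean $f^n$ and covariance $s^2I$. Cauchy-Schwarz and a Gaussian integral give
$$\mathbb P(X_0\in S_0')\ge\pi_{0,n}(S_0')^2\Big(\frac{2s^2-1}{s^4}\Big)^{Dn/2}\exp\Big(-\frac{\|f-m\|^2}{2s^2-1}\Big)\ge c\,e^{-Cn(s^2-1)^2}.$$
The same bound holds for $X_L$. By (6), $n(s^2-1)^2=o(\Theta)$. Together with Lemma 1(i), this gives $\mathbb P(E_0)\ge e^{-o(\Theta)}$.

*Step 3: the potential.* Work on $E_0$. In the first stage $|s\xi^0|_\infty\le2R_f$, so $|X_j-f|_\infty\le5R_f$ for small $\delta$. Thus $\Phi(X_j)\le C$. The third stage is the same.

In the second stage, (8) gives $\|g_j-m\|^2\le CK$. By (3),
$$|g_j^n-g_j|_\infty\le Cr(nh)^{-1/2}=o(r).$$
Hence $|X_j(t)-g_j(t)|\le3\delta w_r(t)\le C\delta\,d(g_j(t))$. For small $\delta$, Lemma 2 gives
$$\Phi(X_j)\le(1+\eta)\Phi(g_j)+C \tag{15}$$
for the pinned atom. For the crystal the same holds with $C$ in place of $1+\eta$.

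*Step 4: comparison with the flux.* By (7), the pair $(X_j,X_{j+1})$ has coordinates $u=\bar u+\tilde u$ and $z=\bar z+\tilde z$, where $(\tilde u,\tilde z)\sim\mu$ and
$$\bar u=P_n\big(\tfrac12(g_j+g_{j+1})-m\big),\qquad\bar z=\tfrac12P_n(g_{j+1}-g_j).$$
The logarithm of its density with respect to $\mu$ is
$$\tfrac a2\|\bar u\|^2+\tfrac b2\|\bar z\|^2+a\langle\bar u,\tilde u\rangle+b\langle\bar z,\tilde z\rangle.$$
Put $Y_j=|a\langle\bar u,\tilde u\rangle+b\langle\bar z,\tilde z\rangle|+|\rho\langle u,z\rangle|$.

By (8), $\|\bar u\|^2\le CK$ and $\|\bar z\|^2\le ChK$. The terms in $Y_j$ that are linear in $(\tilde u,\tilde z)$ are thus Gaussian with variance $\mathcal O(K)$, and $\rho\langle\bar u,\bar z\rangle=o(K)$. For the remaining term,
$$\mathbb E\,e^{t\rho\langle\tilde u,\tilde z\rangle}=\Big(1-\frac{t^2\rho^2}{ab}\Big)^{-Dn/2}\le e^{Ct^2\Theta},\qquad|t|\le1.$$
Chernoff's bound gives $\mathbb P(Y_j>\eta\Theta)\le Ce^{-c_\eta\Theta}$. So the event $E=E_0\cap\{\max_jY_j\le\eta\Theta\}$ still has probability at least $e^{-o(\Theta)}$.

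By (5), on $E$ the density of the law of $(X_j,X_{j+1})$ with respect to $J$ is at most
$$\Gamma^{-1}\exp\Big(\tfrac a2\|\bar u\|^2+\tfrac b2\|\bar z\|^2+\max\{\Phi(X_j),\Phi(X_{j+1})\}+\eta\Theta\Big).$$
By (6), (8) and (15), this is at most $e^{(1+C\eta)\Theta}$ for the pinned atom, with $C$ independent of $\eta$. For the crystal it is at most $e^{C\Theta}$. Lemma 4(ii) now gives
$$\log M_\varepsilon(n)\le\begin{cases}(1+o(1))\,\Theta_n(h)&\text{for the pinned atom},\\ C\,\Theta_n(h)&\text{for the crystal}.\end{cases} \tag{16}$$

- *Optimisation.*

The first assertion follows from (14) and (16). For the second, the stated step minimises $\Theta_n$, and it satisfies $h\to0$ and $nh\to\infty$. So (16) gives the upper bound. The lower bound follows from (14) when $h\le h_0$. When $h>h_0$, the mass of $J$ is at most $Ce^{-cn}$, and Lemma 4(i) gives the larger bound $\log M_\varepsilon(n)\ge cn-C$. □

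### Proof of Theorem 3

The upper bound is (16). For the lower bound, redefine
$$r=Rn^{-1/(4\alpha+6)},\qquad K=r^{-\alpha},\qquad h=\max_ih_i,$$
where $R$ is a large constant chosen in Case B. For both preconditioners, $h_i\ge h/4$ when $i\ge n/2$. By Lemma 4(i), it suffices to prove $J(S\times S^c)\le e^{-cK}$ uniformly in $h$.

Let
$$\mathcal G=\{x:\ \min_td(x(t))\ge r,\ \Phi(x)\le K\}.$$
Suppose a path comes within $r$ of $\Sigma$. Then either it moves by more than $r$ in a time $r^{\alpha+2}$, or it spends that long within $2r$ of $\Sigma$. The first event has $\pi_{0,n}$-probability at most $Cr^{-\alpha-2}e^{-cK}$, by Lemma 1. The second forces $\Phi\ge cK$, by Lemma 2. Since $\pi_n=Z_n^{-1}e^{-\Phi}\pi_{0,n}$, we obtain $\pi_n(\mathcal G^c)\le e^{-cK}$.

Both marginals of $J$ are bounded by $\pi_n$, so we may restrict to $\mathcal G\times\mathcal G$. On $\mathcal G$, Lemma 2 and (3) bound the gradient in $H_n$:
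$$\|\nabla\Phi(x)\|\le C\int_0^T|\nabla W(x(t))|\,dt\le Cr^{-\alpha-1}=:G.$$
Below, $\delta$ is a small constant fixed in Case A, and $\bar h$ is a large constant fixed in Case C. Neither depends on $R$.

*Case A: $h\le\delta r^{\alpha+2}$.*

Equation (1) gives
$$(1+\theta h_i)(y_i-x_i)=-h_ix_i+\sqrt{2h_i}\,\xi_i-\iota h_i\partial_i\Phi(x).$$
For $x\in\mathcal G$, the gradient contributes at most $ChG\le C\delta r\le r/4$ to $|y-x|_\infty$, if $\delta$ is small. Under $x\sim\pi_{0,n}$, the other terms contribute a centred Gaussian vector with covariance at most $3hI$.

A change of class requires $|y-x|_\infty\ge r$. Since $Z_nJ\le\pi_{0,n}(dx)q(x,dy)$, Lemma 1 bounds the flux of such moves by $Ce^{-cr^2/h}\le Ce^{-cK}$.

*Case B: $\delta r^{\alpha+2}\le h\le\bar h$.*

Let $\nu_0$ be the density of $\pi_{0,n}(dx)q(x,dy)$ for $\iota=0$. A superscript $\top$ denotes exchange of $x$ and $y$. Applying (4) to each mode gives
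$$\int(\nu_0\nu_0^\top)^{1/2}=\prod_i\Big(1-\frac{\rho_i^2}{a_ib_i}\Big)^{D/2}\le e^{-cnh^3}.$$
The gradient shifts the standard noise by a vector of squared norm at most $hG^2/2$ when $x\in\mathcal G$. It therefore multiplies $\nu_0$ by a likelihood ratio $\mathcal L$ with $\int_{x\in\mathcal G}\nu_0\mathcal L^2\le e^{hG^2/2}$. Hölder's inequality gives
$$Z_nJ(\mathcal G\times\mathcal G)\le\int_{\mathcal G\times\mathcal G}(\nu_0\nu_0^\top)^{1/4}(\nu_0\mathcal L^2)^{1/4}\big((\nu_0\mathcal L^2)^\top\big)^{1/4}\le\exp\big(-cnh^3+Chr^{-2\alpha-2}\big).$$
In this case $nh^2\ge\delta^2R^{4\alpha+6}r^{-2\alpha-2}$. For large $R$ the exponent is thus at most $-hr^{-2\alpha-2}\le-\delta K$.

*Case C: $h\ge\bar h$.*

Let $\xi,\xi'$ be the noises in (1) for the moves $x\to y$ and $y\to x$. Adding and subtracting the two equations gives
$$h_i(x_i+y_i)=\sqrt{2h_i}\,(\xi_i+\xi_i')-\iota h_i\big(\partial_i\Phi(x)+\partial_i\Phi(y)\big),$$
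$$\big(2+(2\theta-1)h_i\big)(y_i-x_i)=\sqrt{2h_i}\,(\xi_i-\xi_i')-\iota h_i\big(\partial_i\Phi(x)-\partial_i\Phi(y)\big).$$
Since $\theta\ne\frac12$, for large $\bar h$ and $x,y\in\mathcal G$ these imply
$$\Big(\sum_{i\ge n/2}|x_i|^2\Big)^{1/2}\le C_\theta\Big(\bar h^{-1/2}(\|\xi\|+\|\xi'\|)+G\Big). \tag{17}$$
By chi-squared tail bounds and the symmetry of $J$, outside a set of $J$-mass $Ce^{-cn}$ the left side is at least $\sqrt n/2$ and $\|\xi\|^2,\|\xi'\|^2\le2Dn$. Also
$$G=\mathcal O\big(n^{(\alpha+1)/(4\alpha+6)}\big)=o(\sqrt n).$$
So (17) fails outside that set when $\bar h$ is large, and $J(\mathcal G\times\mathcal G)\le Ce^{-cn}$.

The three cases give $J(S\times S^c)\le e^{-cK}$ for every $\Delta s>0$. Since $K=R^{-\alpha}n^{\alpha/(4\alpha+6)}$, the proof is complete. □
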